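\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\calL}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\stackrel{\mathrm p}{\to}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Limit Theory for Overparameterized SGD under Long Range Dependence:\\
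Bracket Drift and a Transition at Hurst Index $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the minimizers of a risk form a manifold, stochastic gradient descent (SGD) with constant learning rate $\gamma$ moves slowly along it. For independent label noise, this motion takes $\gamma^{-2}$ steps and leads toward flat minima. We determine the motion when the data have long memory with Hurst index $H\in(1/2,1)$. For expectile and least-squares losses, a faster motion appears after about $\gamma^{-(3-2H)}$ steps. It is an explicit flow along Lie brackets of the output gradients, and it can circulate indefinitely. For isotropic label noise this flow vanishes, and there is a sharp transition at $H=3/4$. Below the threshold, SGD follows the same flattening flow as for independent data. Above it, SGD converges on the shorter scale $\gamma^{-(5-4H)}$ to a Markov diffusion whose covariance we compute. At the threshold the two generators add. If $H>3/4$ and the brackets span the tangent spaces of a compact manifold, the first $\gamma^{-2}$ iterates spread over the whole manifold with a positive density.
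\end{abstract}

\section{Introduction}

\citet{lee} asked how the memory of a data stream passes through a constant-step stochastic gradient descent (SGD) recursion. For expectile estimation they showed that long memory with Hurst index $H$ enlarges the error of the last iterate from $\sqrt\gamma$ to roughly $\gamma^{1-H}$. They also showed that the errors at levels with distinct population curvatures have a joint limit of full rank, whereas the batch errors have a limit of rank one.

In their problem the minimizer is unique, so memory affects only an error that vanishes with $\gamma$. If the model has more parameters than outputs, the minimizers form a manifold, and small errors accumulate into a displacement of order one along it. Memory can then decide which solution is learned. For independent label noise, SGD moves down the gradient of the trace of the Hessian. This result is a standard explanation for its preference for flat minima.

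We determine the motion along the manifold under long memory. The starting point is the rank phenomenon above. An error vector confined to a line encloses no area, but an error vector of full rank does. When the outputs traverse a small loop, the parameter is displaced by the enclosed area times a Lie bracket. Long memory amplifies this displacement and leaves the flattening effect unchanged.

\paragraph{Related work.}
\emph{SGD near a manifold of minimizers.}
The flattening effect was found by \citet{blanc} and studied further by \citet{damian}. Building on \citet{katz}, \citet{lwa} obtained the limit over $\gamma^{-2}$ steps for any noise covariance, and \citet{shalova} treated a large class of noise injection schemes. These are the closest results to ours. They assume noise that is independent over time, and the limit theorems rest on convergence to semimartingales, which excludes fractional drivers. Cycling under suitably chosen independent noise already appears in \citet{damian} and \citet{lwa}, on the scale $\gamma^{-2}$. That oscillating inputs generate Lie brackets is classical \citep{kurzweil}. Brackets of gradients occur in the backward error analysis of \citet{dherin}, and models in which they vanish are studied by \citet{lwla}.

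\emph{Long memory.}
\citet{chandak} give error bounds for strongly monotone stochastic approximation with long-range dependent noise. \citet{orvieto} and \citet{lucchi} add anticorrelated or fractional noise to the parameters. Here the noise enters through the data and has no component along the manifold. \citet{hairer} obtain Markov limits from fractional Brownian motion modulated by an independent fast Markov process. Our system has no such process: its fast variable has long memory and is coupled to the slow one. The proofs use Young integration \citep{young,friz}, expansions of random invariant manifolds \citep{arnold}, martingale correctors \citep{gordin,kushner}, and the notion of power rank \citep{ho,wu}.

\paragraph{Our contributions.}
To our knowledge, these are the first limit theorems for SGD along a manifold of minimizers with long-memory data.
\begin{enumerate}
\item For general long-memory scores, SGD follows an explicit bracket flow on a time scale much shorter than $\gamma^{-2}$ (Theorem~\ref{thm:flow}). No mixing condition is needed, and the limit of the score sums need not be Gaussian.
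\item For isotropic long-memory label noise, we find the limit for every $H\in(1/2,1)$ (Theorem~\ref{thm:main}). It is the flattening flow for $H<3/4$ and a diffusion for $H\ge3/4$.
\item On compact manifolds we describe the occupation measure over longer horizons. The flattening flow need not reappear after $\gamma^{-2}$ steps (Corollary~\ref{cor:spread} and Section~\ref{sec:example}).
\end{enumerate}

\paragraph{Notation.}
We write $\|\cdot\|_q$ for the $L^q$ norm, $\Rightarrow$ for weak convergence, and $\Delta x_t=x_t-x_{t-1}$. Limits are taken as $\gamma\downarrow0$. The constants in $\lesssim$, and those denoted $c,C>0$, do not depend on $\gamma$ or on time. Smooth means $C^\infty$. Arguments of multilinear maps are put in square brackets. The Lie bracket of two vector fields is $[V,W]=DW\,V-DV\,W$.

\section{Overparameterized SGD under Dependence}

\subsection{Model and SGD recursion}

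Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process in $\R^k$ with finite variance, and let $h:\R^d\to\R^k$ be a smooth model with $d>k$. The output $h_i(\theta)$ is fitted to $X_{t,i}$ with a score $g_i$. This is either an expectile score $g_i(u)=|\tau_i-\1(u>0)|\,u$ with $\tau_i\in(0,1)$, or the least-squares score $g_i(u)=u$. The outputs may be $k$ expectiles of one series, or predictions at $k$ design points. With $J=Dh$ and $g$ acting coordinatewise, SGD is
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}+J(\theta_{t-1})^\top u_t,\qquad
u_t=-\gamma\,g\big(h(\theta_{t-1})-X_t\big).
\end{equation}
The joint recursion of \citet{lee} corresponds to $d=k$ and $h(\theta)=\theta$.

Let $y^*$ solve $\E g(y^*-X_0)=0$, so that the risk is minimized on $\{h=y^*\}$. Let $\M$ be a connected component of the manifold $\{h=y^*,\ \operatorname{rank}J=k\}$. We fix $\theta_0\in\M$ throughout. Put $K=JJ^\top$, and let $P$ be the orthogonal projection onto $\ker J$, which on $\M$ is the tangent space. The projected brackets are
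\[
\B_{ij}=P\big(\nabla^2h_j\nabla h_i-\nabla^2h_i\nabla h_j\big),\qquad
\B(a,b)=\sum_{i,j}a_ib_j\B_{ij}.
\]

They are nonzero already for the two-layer linear network $h(W,v)=Wv$ with $k=2$. There $[\nabla h_1,\nabla h_2]=(RW,0)$, where $R$ is the rotation by $\pi/2$. Every combination of the gradients has a $W$-component of rank at most one, so $\B_{12}\ne0$ when $W$ has rank two.

\subsection{Coordinates near the minimizers}

\begin{lemma}[Adapted coordinates]\label{lem:coord}
There is a smooth retraction $\pi$ of a neighborhood of $\M$ onto $\M$ such that $(p,e)=(\pi(\theta),h(\theta)-y^*)$ are coordinates on that neighborhood. A small step $\theta\mapsto\theta+J^\top u$ changes them by
\begin{equation}\label{eq:coord}
\Delta e=K(p,e)u+\mathsf q(p,e,u)[u,u],\qquad
\Delta p=\omega(p,e)\Delta e+\mathsf r(p,e,u)[u,u],
\end{equation}
with smooth coefficients. Moreover $\omega(p,0)=0$, and
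\begin{align*}
\omega_1(p)[a,b]&:=\partial_e\omega(p,0)[a]\,b=\tfrac12\B(K^{-1}a,K^{-1}b),\\
\mathsf r_0(p)[u,u]&:=\mathsf r(p,0,0)[u,u]=-\tfrac14P\nabla(u^\top Ku).
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:coord}. We write $(p_t,e_t)$ for the coordinates of $\theta_t$.

The two terms of $\Delta p$ are the two competing effects. The term $\mathsf r_0$ is the flattening effect. It has size $\gamma^2$ and involves only the marginal covariance of the score. The term $\omega_1[e,\Delta e]$ is a bracket times the area swept by the error, and its size depends on the memory.

\section{Long-Memory Scores}

\subsection{Long-memory condition}

Put $\xi_t=g(y^*-X_t)$. Let $A$ be the diagonal matrix of the population curvatures $A_i=\E g_i'(y_i^*-X_{0,i})$.

\begin{assumption}[Long-memory scores]\label{ass:score}
No coordinate $X_{0,i}$ has an atom at $y_i^*$. There are $q>2$ and a positive function $v$, regularly varying with index $H\in(1/2,1)$, for which the following hold.
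\begin{enumerate}[label=(A\arabic*)]
\item $\|\sum_{t=1}^m\xi_t\|_q\lesssim v(m)$ for $m\ge1$.
\item $v(m)^{-1}\sum_{1\le t\le ms}\xi_t\Rightarrow Z(s)$ in $D([0,T])$ for every $T$. The process $Z$ is continuous, has stationary ergodic increments, and satisfies
\[
\E[Z(s)Z(t)^\top]=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big)Q .
\]
\end{enumerate}
\end{assumption}

The error scale is $s_\gamma=\gamma v(1/\gamma)$, which is regularly varying with index $1-H$.

\begin{remark}
Suppose all coordinates of $X_t$ equal one linear process $\sum_jc_j\varepsilon_{t-j}$ satisfying Assumption~4.1 of \citet{lee}, with $c_j\sim j^{H-3/2}\ell(j)$. The proof of their Theorem~4.2 gives (A2) with $v(m)=m^H\ell(m)$ and $Z_i=-A_iB_H$, where $B_H$ is a fractional Brownian motion with $\E B_H(1)^2=\sigma_H^2$. Thus $Q_{ij}=\sigma_H^2A_iA_j$. Since $g$ is Lipschitz, Burkholder's inequality gives
$\|\sum_{t=1}^m\xi_t\|_6^2\lesssim\sum_j(\sum_{t=1}^m|c_{t-j}|)^2\lesssim v(m)^2$, which is (A1).
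\end{remark}

\subsection{The bracket flow}

For $p\in\M$, the matrix $M=AK(p)$ is diagonalizable with positive eigenvalues. Let $\mathsf C=\mathsf C(p)$ be the unique solution of
\begin{equation}\label{eq:sylvester}
M\mathsf C+\mathsf CM^\top=H\Gamma(2H)\big(M^{2-2H}Q-Q(M^\top)^{2-2H}\big).
\end{equation}
It is antisymmetric and smooth in $p$. Define the tangent vector field $b=\sum_{i<j}\mathsf C_{ij}\B_{ij}$.

\begin{theorem}[Bracket flow]\label{thm:flow}
Suppose Assumption~\ref{ass:score} holds.
\begin{enumerate}[label=(\roman*)]
\item If $\dot x=b(x)$, $x(0)=\theta_0$, has a solution in $\M$ on $[0,S]$, then
\[
\sup_{s\le S}\big|\theta_{\lfloor s/(\gamma s_\gamma^2)\rfloor}-x(s)\big|\pto0 .
\]
\item Let $\M$ be compact, and let $n\gamma s_\gamma^2\to\infty$ and $n\gamma s_\gamma^q\to0$. Then $\max_{t\le n}|\theta_t-p_t|\pto0$, and $n^{-1}\sum_{t\le n}(b\cdot\nabla\varphi)(p_t)\pto0$ for every smooth $\varphi$.
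\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:flow}. Up to a slowly varying factor, the time scale is $\gamma^{-(3-2H)}$, which is shorter than $\gamma^{-2}$ for every $H>1/2$. Part (ii) says that the occupation measure approaches the set of invariant measures of the flow. It covers $n=\gamma^{-2}$ when $q>1/(1-H)$.

\paragraph{Relation to the rank of the joint limit.}
In the setting of the preceding remark, at a point where $K=I$, equation \eqref{eq:sylvester} gives
\[
\mathsf C_{ij}=H\Gamma(2H)\,\sigma_H^2A_iA_j\,\frac{A_i^{2-2H}-A_j^{2-2H}}{A_i+A_j}.
\]
Hence $\mathsf C=0$ exactly when all curvatures are equal. By Corollary~4.1 of \citet{lee}, this is exactly when their joint limit has rank one. In general, diagonalizing $M$ shows that $\mathsf C=0$ if and only if $MQ$ is symmetric.

\section{Long-Memory Label Noise}

We now take least squares with isotropic noise, the usual setting for the flattening effect. Here $MQ$ is symmetric, so $b=0$ and the motion occurs on a longer time scale. On $\M$, the trace of the Hessian of the risk is $\tr K$.

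\subsection{Long-memory linear labels}

\begin{assumption}[Isotropic label noise]\label{ass:label}
The score is $g(u)=u$, and $X_t=y^*+\sum_{j\ge0}c_j\varepsilon_{t-j}$. The innovations are i.i.d.\ in $\R^k$, with mean zero, identity covariance, and moments of all orders. For some constants $\ell>0$ and $\beta\in(1/2,1)$, the real coefficients satisfy
\[
c_j\sim\ell j^{-\beta},\qquad c_{j+1}-c_j=O(j^{-\beta-1}).
\]
\end{assumption}

Put $H=3/2-\beta$ and $\sigma^2=\sum_jc_j^2$. The ARFIMA$(0,H-\frac12,0)$ process is an example, with $\ell\,\Gamma(1-\beta)=1$.

Two operators will appear. The first generates the flattening flow,
\[
\calL_0\varphi=-\frac{\sigma^2}4\,(P\nabla\tr K)\cdot\nabla\varphi .
\]
For the second, let $v_1,\dots,v_k$ be orthonormal eigenvectors of $K(p)$, with eigenvalues $\lambda_1,\dots,\lambda_k$. Set
\begin{equation}\label{eq:D}
\mathsf D(p)=\frac{\ell^4\Gamma(1-\beta)^4}{\pi}\sum_{a<b}
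\left(\int_0^\infty\frac{x^{4-4H}\,dx}{(\lambda_a^2+x^2)(\lambda_b^2+x^2)}\right)
\B(v_a,v_b)\B(v_a,v_b)^\top
\end{equation}
and
\[
\calL_H\varphi=b_H\cdot\nabla\varphi+\tfrac12\tr(\mathsf D\nabla^2\varphi).
\]
The drift $b_H:\M\to\R^d$ is the limit \eqref{eq:bH} of fourth-order moments. It is smooth and depends on the noise only through $\beta$ and $\ell$.

\subsection{The transition at $H=3/4$}

\begin{theorem}[Limit under long-memory label noise]\label{thm:main}
Suppose Assumption~\ref{ass:label} holds. Put
\[
(\Delta_\gamma,\calL)=
\begin{cases}
(\gamma^2,\ \calL_0),&1/2<H<3/4,\\
(\gamma^2,\ \calL_0+\calL_H),&H=3/4,\\
(\gamma^{5-4H},\ \calL_H),&3/4<H<1.
\end{cases}
\]
Then $\calL$ generates a possibly degenerate diffusion $x$ on $\M$.
\begin{enumerate}[label=(\roman*)]
\item If $x$, started at $\theta_0$, does not explode, then $\theta_{\lfloor\cdot/\Delta_\gamma\rfloor}\Rightarrow x$ in $D([0,S])$ for every $S$.
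\item Let $\M$ be compact, and let $n\Delta_\gamma\to\infty$ with $n$ bounded by a power of $1/\gamma$. Then $\max_{t\le n}|\theta_t-p_t|\pto0$, and $n^{-1}\sum_{t\le n}\calL\varphi(p_t)\pto0$ for every smooth $\varphi$.
\end{enumerate}
\end{theorem}

For $H<3/4$ the limit is the flow of \citet{lwa} for independent labels with the same marginal variance, although the long-run variance is now infinite. For $H>3/4$ the limit is Markov, although both the data and the errors $e_t$ have long memory.

\begin{corollary}[Spreading over all minimizers]\label{cor:spread}
Suppose Assumption~\ref{ass:label} holds with $H>3/4$. Let $\M$ be compact, and let the $\B_{ij}$ span its tangent space at every point. For $n=\lfloor\gamma^{-2}\rfloor$, and for any other $n$ allowed in Theorem~\ref{thm:main}(ii), the empirical measure of $\theta_1,\dots,\theta_n$ converges weakly in probability. The limit does not depend on $\theta_0$ and has a smooth positive density on $\M$.
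\end{corollary}

Both results are proved in Appendix~\ref{app:main}. The exponent has a simple explanation. In $1/\gamma$ steps the error sweeps a centered area of order $\gamma^{2-2H}$. These areas have summable correlations for every $H<1$, because a constant shift of the labels changes the area only by a telescoping term. The area therefore contributes a variance of order $\gamma^{5-4H}$ per step. This exceeds the flattening rate $\gamma^2$ exactly when $H>3/4$.

The main difficulty lies in the terms of $\Delta p_t$ that are cubic in the noise. A typical cubic functional has long memory. Over $\gamma^{-(5-4H)}$ steps it would accumulate to the order $\gamma^{(1-H)(3-4H)}$, which diverges for $H>3/4$. Lemma~\ref{lem:corrector} shows that the long-memory part cancels, up to a negligible term.

\section{An Example}\label{sec:example}

Let $(r,x,z)$ be cylindrical coordinates in $\R^3$, with angle $x$, and let $w$ be a smooth positive function of $x$. Near the unit circle $\M$, put
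\[
h=y^*+w(x)\begin{pmatrix}\cos x&-\sin x\\ \sin x&\cos x\end{pmatrix}\begin{pmatrix}r-1\\ z\end{pmatrix}.
\]
On $\M$ we have $K=w^2I$ and $\B_{12}=2w^2\partial_x$. The flattest solutions minimize $w$. All three types of motion occur in this model.
\begin{enumerate}
\item For label noise with $H<3/4$, the limit is $\dot x=-\sigma^2ww'$, which decreases $w$.
\item For label noise with $H>3/4$, the limit is a diffusion with variance proportional to $w^{6-8H}$, and Corollary~\ref{cor:spread} applies.
\item For two expectile levels of one long-memory linear process, the limit is
\[
\dot x=2H\Gamma(2H)\,\sigma_H^2A_1A_2\,\frac{A_1^{2-2H}-A_2^{2-2H}}{A_1+A_2}\,w(x)^{4-4H}.
\]
If $A_1\ne A_2$, the parameter travels around the circle in one direction. Over the horizons of Theorem~\ref{thm:flow}(ii), its limiting occupation density is proportional to $w^{4H-4}$.
\end{enumerate}

\section{Conclusion}

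In an overparameterized model, the memory of the data affects which minimizers SGD visits. If the output error sweeps a nonzero mean area, a bracket flow acts before the flattening effect does. For isotropic label noise the mean area is zero, and the fluctuations of the area overtake the flattening effect at $H=3/4$.

Our results concern a start on the manifold and a fixed set of outputs observed at every step. Random covariates and rates of convergence remain open. It would also be useful to have a closed form for $b_H$, since this drift enters the density in Corollary~\ref{cor:spread}.

\begin{thebibliography}{99}
\small
\bibitem[Arnold(1998)]{arnold} L. Arnold. \emph{Random Dynamical Systems}. Springer, 1998.
\bibitem[Blanc et al.(2020)]{blanc} G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
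\bibitem[Chandak et al.(2026)]{chandak} S. Chandak, A. Yadav, A. Ozgur, and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.
\bibitem[Damian et al.(2021)]{damian} A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Dherin(2023)]{dherin} B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. Preprint, 2023.
\bibitem[Ethier and Kurtz(1986)]{ek} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem[Friz and Victoir(2010)]{friz} P. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem[Gordin(1969)]{gordin} M. I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10, 1969.
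\bibitem[Hairer and Li(2022)]{hairer} M. Hairer and X.-M. Li. Generating diffusions with fractional Brownian motion. \emph{Comm. Math. Phys.}, 396, 2022.
\bibitem[Ho and Hsing(1997)]{ho} H.-C. Ho and T. Hsing. Limit theorems for functionals of moving averages. \emph{Ann. Probab.}, 25, 1997.
\bibitem[Katzenberger(1991)]{katz} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Kurzweil and Jarn\'ik(1987)]{kurzweil} J. Kurzweil and J. Jarn\'ik. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.}, 38, 1987.
\bibitem[Kushner(1984)]{kushner} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem[Lee et al.(2026)]{lee} Y. Lee, J. Zummo, and W. B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.
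\bibitem[Li et al.(2022a)]{lwa} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Li et al.(2022b)]{lwla} Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. \emph{NeurIPS}, 2022.
\bibitem[Lucchi et al.(2022)]{lucchi} A. Lucchi, F. Proske, A. Orvieto, F. Bach, and H. Kersting. On the theoretical properties of noise correlation in stochastic optimization. \emph{NeurIPS}, 2022.
\bibitem[Orvieto et al.(2022)]{orvieto} A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi. Anticorrelated noise injection for improved generalization. \emph{ICML}, 2022.
\bibitem[Shalova et al.(2024)]{shalova} A. Shalova, A. Schlichting, and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
\bibitem[Wu(2006)]{wu} W. B. Wu. Unit root testing for functionals of linear processes. \emph{Econometric Theory}, 22, 2006.
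\bibitem[Young(1936)]{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:coord}}\label{app:coord}

For $a\in\R^k$ put $V_a=J^\top K^{-1}a$, so that $JV_a=a$. Send $(p,e)\in\M\times\R^k$ to the time-one flow of $V_e$ started at $p$. Near $\M\times\{0\}$ this map is a diffeomorphism. Its inverse sets $e=h(\theta)-y^*$ and runs the same flow backward, which defines $\pi$. Put $\omega a=D\pi\,V_a$. Then \eqref{eq:coord} is Taylor's formula in $u$.

The curve $s\mapsto(p,se)$ has velocity $V_e$, so $\omega(p,se)e=0$. Hence $\omega(p,0)=0$, the form $\omega_1$ is antisymmetric, and $D\pi=P$ on $\M$. In coordinates $V_a=(\omega a,a)$, so on $\M$ the bracket $[V_a,V_b]$ is the tangent vector $2\omega_1[a,b]$. Applying $P$ removes the terms in which $K^{-1}$ is differentiated and leaves $\B(K^{-1}a,K^{-1}b)$.

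Finally, $\mathsf r_0[u,u]=\frac12D^2\pi[J^\top u,J^\top u]$. Let $c(s)$ be the point with coordinates $(p,sK(p)u)$. Then $c'(s)=J(c(s))^\top\lambda(s)$ with $\lambda(0)=u$. Differentiating $\pi(c(s))=p$ twice gives
\[
D^2\pi[J^\top u,J^\top u]=-Pc''(0)=-P\sum_{i,j}u_iu_j\nabla^2h_i\nabla h_j=-\tfrac12P\nabla(u^\top Ku).
\]
This proves the lemma.\qed

\section{Proof for Long-Memory Scores}\label{app:flow}

Write $\delta=s_\gamma$ and $W_t=\gamma\sum_{s=1}^t\xi_s$. Since $H>1/2$, we have $\gamma=o(\delta^2)$.

\subsection{Variation estimates}

Fix $\alpha\in(1/H,2)$. For a sequence $x$ on a given interval, let $[x]$ be its $\alpha$-variation, and let $\langle x\rangle$ be $[x]$ plus the norm of its initial value. We use the bound $\sum|\Delta x_t|^2\le[x]^2$ and Young's inequality
\begin{equation}\label{eq:young}
\Big[\sum_{s\le\cdot}f_{s-1}\Delta x_s\Big]\le C\langle f\rangle[x],
\end{equation}
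which also holds for integrals of continuous paths \citep[Chapter~6]{friz}. We also use interpolation: a uniformly small path with bounded variation of some order has small variation of every larger order.

On an interval of length $N\le T/\gamma$,
\begin{equation}\label{eq:var}
\|[W]\|_q\le C_T\delta .
\end{equation}
To see this, take $H'\in(1/\alpha,H)$. By (A1) and Potter's bound, $\|W_t-W_s\|_q\le C_T\delta(\gamma|t-s|)^{H'}$. Every integer interval is a union of dyadic intervals, at most two of each length. Hence
\[
[W]\le2\sum_{2^l\le N}\Big(\sum_{|I|=2^l}|W_I|^\alpha\Big)^{1/\alpha},
\]
where $W_I$ is the increment over the dyadic interval $I$. The $l$th term has $L^q$ norm at most $C_T\delta(\gamma2^l)^{H'-1/\alpha}$. Summing gives \eqref{eq:var}.

\subsection{Proof of Theorem~\ref{thm:flow}}

In (i), let $\mathcal C\subset\M$ be a compact neighborhood of the trajectory and put $n=S/(\gamma\delta^2)$. In (ii), let $\mathcal C=\M$. In both cases $n\gamma\delta^q\to0$.

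\paragraph{Step 1: Pathwise estimates on one window.}
Consider a window $[0,N]$ with $N\le T/\gamma$, and any initial state with $p_0\in\mathcal C$. Suppose $\rho:=|e_0|+[W]$ is below a small constant depending on $T$. Write $u_t=-\gamma(\xi_t+B_te_{t-1})$, where $B_t$ is the diagonal matrix of secant slopes of $g$. Its diagonal entries lie in $[c,1]$. Put $U_t=\sum_{s=1}^tu_s$ and $K=K(p_0)$. We claim that
\begin{equation}\label{eq:window}
[\theta]+[U]+\langle e\rangle\le C_T\rho,\qquad
e_t=e_0+KU_t+R_t,\qquad [R]\le C_T\rho^2 .
\end{equation}

Suppose $|e_0|+[\theta]_{0,t-1}$ is below a small fixed constant. Then \eqref{eq:young} gives $[\theta]_{0,s}\le C[U]_{0,s}$ for $s\le t$. Therefore
\[
[U]_{0,t}\le[W]+\gamma\sum_{s<t}\big(|e_0|+C[U]_{0,s}\big).
\]
Gronwall's inequality closes the induction on $t$ and proves the first bound. The bound on $R$ follows from \eqref{eq:coord} and \eqref{eq:young}.

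Each matrix $I-\gamma KB_t$ contracts the norm $(e^\top K^{-1}e)^{1/2}$ by a factor $1-c\gamma$. Subtracting the homogeneous solution and using Gronwall's inequality, we obtain
\begin{equation}\label{eq:contract}
|e_N|\le C_0e^{-c\gamma N}|e_0|+C_T([W]+\rho^2),
\end{equation}
with $C_0$ independent of $T$.

Next, let $\tilde e$ solve the frozen linear recursion
\begin{equation}\label{eq:frozen}
\Delta\tilde e_t=-\gamma K(\xi_t+A\tilde e_{t-1}),\qquad\tilde e_0=e_0,
\end{equation}
and put $\kappa=[\gamma\sum_{s\le\cdot}(B_s-A)]$. The difference $e-\tilde e$ solves a linear equation with input $R-\gamma K\sum_{s\le\cdot}(B_s-A)e_{s-1}$. By \eqref{eq:young} and Gronwall's inequality, $[e-\tilde e]\le C_T\rho(\rho+\kappa)$.

Since $\omega(p,0)=0$, the sequence $f_t=\omega(p_t,e_t)-\omega_1(p_0)[e_t,\cdot]$ satisfies $\langle f\rangle\le C_T\rho^2$. Put $\mathcal S(p_0,e_0)=\sum_{t=1}^N\omega_1(p_0)[\tilde e_{t-1},\Delta\tilde e_t]$. Then \eqref{eq:coord} and \eqref{eq:young} give $\max_{t\le N}|p_t-p_0|\le C_T\rho^2$ and
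\begin{equation}\label{eq:displace}
|p_N-p_0-\mathcal S(p_0,e_0)|\le C_T\Big(\rho^2(\rho+\kappa+\gamma)+\gamma^2\sum_{t=1}^N|\xi_t|^2\Big).
\end{equation}

\paragraph{Step 2: Localization.}
Choose $T_0$ with $C_0e^{-cT_0}\le1/5$. Divide time into blocks of $N_0=\lfloor T_0/\gamma\rfloor$ steps, and let $w_m$ be the value of $[W]$ on block $m\ge0$. By \eqref{eq:var} and $n\gamma\delta^q\to0$, there is $\epsilon_\gamma\to0$ such that the event
\[
\mathcal G=\{w_m\le\epsilon_\gamma\text{ for all }m\le2n/N_0\}
\]
has probability tending to one. On $\mathcal G$, until $p$ leaves $\mathcal C$, induction in \eqref{eq:contract} yields
\[
|e_{mN_0}|\le\bar e_m:=C\sum_{l<m}2^{l-m}w_l .
\]
Thus $|e_t|\le C\epsilon_\gamma$ during this time. Also $\|\bar e_m\|_q\lesssim\delta$.

On any window of length at most $T/\gamma$ within this time,
\[
\kappa\le\Big[\gamma\sum_{s\le\cdot}\big(Dg(y^*-X_s)-A\big)\Big]
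+\gamma\sum_s\1\Big(\min_i|X_{s,i}-y_i^*|\le\sqrt{\epsilon_\gamma}\Big).
\]
The right side is bounded by $C_T$. Its first term tends to zero in probability by the ergodic theorem and interpolation with total variation. Its second term does so because there are no atoms. By H\"older's inequality and $q>2$, the right side of \eqref{eq:displace} is therefore dominated on $\mathcal G$ by a variable of mean $o(\delta^2)$. For fixed $T$, this holds uniformly over windows that begin at a block boundary.

\paragraph{Step 3: Averaging the area.}
Take a window of $L$ blocks, and write $\mathcal S_L$ for $\mathcal S$. On block $l$, the homogeneous solution of \eqref{eq:frozen} has norm $\langle\cdot\rangle$ at most $C2^{-l}|e_0|$. The solution started at zero has norm at most $C\sum_{j\le l}2^{j-l}w_j$. The difference of two such solutions, at $p$ and $p'$, solves the same linear equation with an input proportional to $K(p)-K(p')$. Applying \eqref{eq:young} block by block gives
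\begin{equation}\label{eq:init}
|\mathcal S_L(p,e_0)-\mathcal S_L(p,0)|\le C|e_0|\Big(|e_0|+\sum_l2^{-l}w_l\Big),\qquad
\E\operatorname{Lip}_{\mathcal C}\mathcal S_L(\cdot,0)\le CL\delta^2,
\end{equation}
with $C$ independent of $L$.

Fix $p$ and $L$. By (A2), the rescaled and linearly interpolated path $K^{-1}\tilde e/\delta$ started at zero converges weakly, in the uniform norm, to the solution of
\[
dz^0=-Mz^0\,ds-dZ,\qquad z^0(0)=0.
\]
Its $\alpha$-variation is bounded in $L^q$. By interpolation, the convergence also holds in variation of some order below two. Linear interpolation does not change $\mathcal S_L$, since $\omega_1$ is antisymmetric. Continuity of the Young integral now gives
\[
\delta^{-2}\mathcal S_L(p,0)\Rightarrow\frac12\int_0^{LT_0}\B(z^0,dz^0).
\]
The left side is bounded in $L^{q/2}$, hence uniformly integrable.

Extend $Z$ to $\R$ with stationary increments, and put $z(s)=-\int_{-\infty}^se^{-M(s-r)}dZ(r)$. As in \eqref{eq:init}, replacing $z^0$ by $z$ changes the integral by $O(1)$ in $L^1$. By the ergodic theorem, $T^{-1}\int_0^Tz\,dz^\top$ converges in $L^1$ to $\mathsf C':=\E\int_0^1z\,dz^\top$.

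To compute $\mathsf C'$, observe that as $x\downarrow0$,
\begin{align*}
-\E\big[z(0)(Z(x)-Z(0))^\top\big]
&=H(2H-1)\int_0^x\!\!\int_0^\infty e^{-Mr}Q\,(r+y)^{2H-2}\,dr\,dy\\
&=xH\Gamma(2H)M^{1-2H}Q+o(x).
\end{align*}
The Riemann sums for $\int z\,dz^\top$ are dominated in $L^1$ by \eqref{eq:young}. With $\Sigma=\E[z(0)z(0)^\top]$, it follows that
\[
\mathsf C'=H\Gamma(2H)M^{1-2H}Q-\Sigma M^\top .
\]
The product rule and stationarity show that $\mathsf C'$ is antisymmetric. Hence $M\mathsf C'+\mathsf C'M^\top=M\mathsf C'-(M\mathsf C')^\top$. The term $M\Sigma M^\top$ cancels in this difference, so $\mathsf C'$ solves \eqref{eq:sylvester} and equals $\mathsf C$. A finite net in $\mathcal C$ and \eqref{eq:init} then give
\begin{equation}\label{eq:area}
\lim_{L\to\infty}\limsup_{\gamma\downarrow0}\
\E\sup_{p\in\mathcal C}\Big|\frac{\mathcal S_L(p,0)}{LT_0\delta^2}-b(p)\Big|=0 .
\end{equation}

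\paragraph{Step 4: Conclusion.}
Put $N=LN_0$. Combine \eqref{eq:displace}, Step 2, \eqref{eq:init}, and \eqref{eq:area}. On $\mathcal G$, until $p$ leaves $\mathcal C$,
\[
\big|p_{(j+1)N}-p_{jN}-N\gamma\delta^2b(p_{jN})\big|\le N\gamma\delta^2r_j,\qquad
\lim_{L\to\infty}\limsup_{\gamma\downarrow0}\sup_j\E r_j=0 .
\]
Because of the supremum in \eqref{eq:area}, no independence between $p_{jN}$ and the later data is needed. Gronwall's inequality proves (i), and also shows that an exit from $\mathcal C$ has vanishing probability.

For (ii), sum the Taylor expansions of $\varphi(p_{(j+1)N})-\varphi(p_{jN})$ and divide by $n\gamma\delta^2\to\infty$. The telescoped sum tends to zero. On $\mathcal G$, each quadratic remainder is at most $C_L\epsilon_\gamma^2\rho^2$, which has mean $o(\delta^2)$. Within a window, $p$ moves by at most $C_L\epsilon_\gamma^2$. Letting $\gamma\downarrow0$ and then $L\to\infty$ proves (ii).\qed

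\section{Proof for Long-Memory Label Noise}\label{app:main}

Take $y^*=0$ and put $\delta=\gamma^{1-H}$. Then $\gamma=o(\delta^2)$ and $\Delta_\gamma=\max(\gamma^2,\gamma\delta^4)$. Let $\F_t$ be the filtration of the innovations.

We first make \eqref{eq:coord} global. Fix a bounded open set $O\ni\theta_0$ whose closure lies in the domain of $\pi$. Extend the coefficients to $p$ near $\overline O$ by evaluating them at $\pi(p)$. Multiply $\omega,\mathsf q,\mathsf r$ by compactly supported cutoffs, and interpolate between $K$ and $I$. This can be done without changing the coefficients for $p$ near $\overline O$ and small $e,u$.

The result is a system on $\R^d\times\R^k$, driven by $u_t=\gamma(X_t-e_{t-1})$. Its matrix $K$ is symmetric and uniformly positive definite. It still has $\omega(p,0)=0$, and $\omega_1$ is still antisymmetric. Until the last step of the proof, $(p_t,e_t)$ denotes its solution started at $(\theta_0,0)$.

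All times are bounded by a fixed power of $1/\gamma$. For random variables or fields, $Y_t\prec y_t$ means that
\[
\big\|\sup_p|Y_t(p)|\big\|_q\le C_{q,\iota}\gamma^{-\iota}y_t\qquad\text{for all }q<\infty,\ \iota>0,
\]
uniformly in $t$. We also write $Y_t=O_\prec(y_t)$. Such a bound gives $|Y_t|\le\gamma^{-\iota}y_t$ for all $t$ simultaneously, outside an event whose probability decays faster than every power of $\gamma$. The converse holds if all moments of $Y_t/y_t$ grow at most polynomially in $1/\gamma$. The moments of $(p_t,e_t)$ do so, since $|e_t|\le|e_{t-1}|+C|X_t|+C$.

\subsection{Polynomial functionals of the labels}

Put $c_j=0$ for $j<0$. For $i,j\ge0$ define
\[
\bar c_j=(1+j)^{-\beta},\qquad a_j=(\gamma^{-1}+j)^{-\beta},\qquad
\dot a_j=\frac{\gamma\bar c_j}{1+\gamma j},\qquad \tilde c_j=c_{j+\lceil1/\gamma\rceil},
\]
and $\nu_i=\gamma e^{-c\gamma i}$, $\bar\nu_i=\nu_i+\1(i=0)$. Splitting the sums at $1/\gamma$ gives
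\begin{equation}\label{eq:env}
a_j\le\min(\bar c_j,\delta\sqrt\gamma),\quad
\sum_j\bar c_ja_j\lesssim\delta^2,\quad
|\tilde c_j|+\sum_i\nu_i|c_{j-i}|\lesssim a_j,\quad
\sum_{i\ge j}\dot a_i\lesssim a_j .
\end{equation}
We also have
\begin{equation}\label{eq:highpass}
\gamma\sum_i\bar\nu_i\,|c_{j-i}-\tilde c_j|\lesssim\dot a_j .
\end{equation}
For $j\le1/\gamma$ this follows from \eqref{eq:env}. For larger $j$, use $|c_{j-i}-\tilde c_j|\lesssim(i+1/\gamma)j^{-\beta-1}$ when $i\le j/2$, and use the exponential decay of $\nu_i$ when $i>j/2$.

We need three classes of stationary fields. They are tensor valued, smooth in $p$, and constant in $p$ outside a fixed ball. Every condition on a kernel is also imposed on each of its $p$-derivatives.
\begin{itemize}
\item $\V_m$ consists of the fields
$\gamma^m\sum_{\mathbf i\ge0}\mathsf k_\gamma(p;\mathbf i)[X_{t-i_1},\dots,X_{t-i_m}]$
with $|\mathsf k_\gamma|\lesssim e^{-c\gamma|\mathbf i|}$. We require that $\mathsf k_\gamma(p;\mathbf i)$ converge whenever $\gamma\mathbf i$ tends to a point with distinct positive coordinates.
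\item $\D_m$ consists of finite sums of fields $\gamma Y_t$ with $Y\in\V_m$, and $\gamma Y_tX_t$ with $Y\in\V_{m-1}$.
\item $\U_m$ consists of finite sums of fields
$\delta^{m-r}\sum_{\mathbf j\ge0}\kappa(p;\mathbf j)[\varepsilon_{t-j_1},\dots,\varepsilon_{t-j_r}]$
with $0\le r\le m$ and $|\kappa|\lesssim a_{j_1}\cdots a_{j_r}$.
\end{itemize}
Degrees add under products within $\V$ and within $\U$, and $\V_m$ is closed under a time lag of one step. Also $\D_m\V_l\subset\D_{m+l}$, and $\D_m\subset\V_m\subset\U_m$ by \eqref{eq:env}. With $K=K(p,0)$,
\begin{equation}\label{eq:filter}
Y\in\D_m\quad\Longrightarrow\quad\sum_{j\ge0}(I-\gamma K)^jY_{t-j}\in\V_m .
\end{equation}
Indeed, for the two types of term the new kernels are
\[
\gamma\sum_{j\le\min\mathbf i}(I-\gamma K)^j\mathsf k_\gamma(\mathbf i-j)
\qquad\text{and}\qquad
(I-\gamma K)^{i_1}\mathsf k_\gamma(i_2-i_1,\dots,i_m-i_1)\,\1(i_1=\min\mathbf i).
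\]
Both have the required decay and converge.

\begin{lemma}[Moments and averages]\label{lem:moments}
Let $Y\in\U_m$, or let $Y_t=Y'_tX_t$ with $Y'\in\U_{m-1}$. Then
\[
\sup_p|\E Y_0|\lesssim\delta^m,\qquad
\Big\|\sup_p\Big|\sum_{t=1}^N(Y_t-\E Y_0)\Big|\Big\|_2\lesssim\delta^{m-1}N^H .
\]
Moreover, $Y_t\prec\delta^m$ in the first case and $Y_t\prec\delta^{m-1}$ in the second.
\end{lemma}

\begin{proof}
Expand moments into joint cumulants of the innovations. A cumulant vanishes unless it has at least two entries, all at the same time. Each entry carries the envelope $a$, except that the separate factor $X_t$ carries $\bar c$. By \eqref{eq:env} and monotonicity of the envelopes, a block of $r\ge2$ entries with at most one $\bar c$ contributes at most
\begin{equation}\label{eq:block}
C\delta^r\gamma^{(r-2)/2}.
\end{equation}
This bounds the mean. Applied to even powers, it shows that the series defining $\U_m$ converge in every $L^q$, with norm $O(\delta^m)$.

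In the covariance of $Y_0$ and $Y_s$, some block meets both factors. Choose such a block, taking the one that contains both $\bar c$ entries if there is one. If it has $r$ entries, it contributes at most
\[
C\delta^{r-2}\sum_j\bar c_j\bar c_{j+s}\lesssim\delta^{r-2}(1+s)^{2H-2}.
\]
The other blocks satisfy \eqref{eq:block}. Thus the covariance is $O(\delta^{2m-2}(1+s)^{2H-2})$. Summing gives the second bound for fixed $p$. All these estimates hold for each $p$-derivative, so the Sobolev embedding on a ball gives the suprema.
\end{proof}

\subsection{Reduction to the slow variable}

Put $K_1=\partial_eK(p,0)$, $\omega_2=\frac12\partial_e^2\omega(p,0)$, and $\mathsf q_0=\mathsf q(p,0,0)$. For fixed $p$, let $\zeta\in\V_1$ and $\eta\in\V_2$ be the stationary solutions of
\[
\Delta\zeta_t=Ku_t^{(1)},\qquad
\Delta\eta_t=-\gamma K\eta_{t-1}+K_1[\zeta_{t-1}]u_t^{(1)}+\mathsf q_0[u_t^{(1)},u_t^{(1)}],
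\]
where $u_t^{(1)}=\gamma(X_t-\zeta_{t-1})$. Define $G^{(m)}\in\D_m$ by
\begin{align*}
G_t^{(2)}&=\omega_1[\zeta_{t-1},\Delta\zeta_t],\\
G_t^{(3)}&=\omega_1[\eta_{t-1},\Delta\zeta_t]+\omega_1[\zeta_{t-1},\Delta\eta_t]+\omega_2[\zeta_{t-1},\zeta_{t-1},\Delta\zeta_t].
\end{align*}

\begin{lemma}[Reduced recursion]\label{lem:reduce}
We have $e_t\prec\delta$. There is a field $F=\sum_{m=2}^5F^{(m)}$, with $F^{(m)}\in\D_m$, such that
\[
\Delta p_t=F_t(p_{t-1})+O_\prec(\gamma\delta^5+\gamma\delta e^{-c\gamma t}).
\]
Its first two terms satisfy
\[
F_t^{(2)}=G_t^{(2)}+\gamma^2\mathsf r_0[X_t,X_t]+O_\prec(\gamma^2\delta),\qquad
F_t^{(3)}=G_t^{(3)}+O_\prec(\gamma^2\delta).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: An almost invariant graph.}
Let $\mathsf a_t(p,e)$ and $\mathsf b_t(p,e)$ be the increments of $e$ and $p$ in \eqref{eq:coord}, with $u=\gamma(X_t-e)$. For $\Psi=\sum_{m=1}^5\Psi^{(m)}$ with $\Psi^{(m)}\in\V_m$, put
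\[
\Theta_t(p,e)=e+\mathsf a_t(p,e)-\Psi_t\big(p+\mathsf b_t(p,e)\big).
\]
Expand $\Theta_t(p,\Psi_{t-1}(p))$ by Taylor's formula, and group the terms by their degree in $X$. Every monomial of $\mathsf a_t$ and $\mathsf b_t$ contains a factor $u=\gamma(X_t-\Psi_{t-1})$, whose part of degree $l$ lies in $\D_l$. The expansion of $\mathsf b_t$ starts in degree two. Hence the part of degree $m$ has the form
\[
(I-\gamma K)\Psi_{t-1}^{(m)}-\Psi_t^{(m)}+Y_t^{(m)},
\]
where $Y^{(m)}\in\D_m$ involves only the $\Psi^{(l)}$ with $l<m$. By \eqref{eq:filter}, we can make these parts vanish successively for $m\le5$. This gives $\Psi^{(1)}=\zeta$ and $\Psi^{(2)}=\eta$. Let $F^{(m)}$ be the part of degree $m$ in $\mathsf b_t(p,\Psi_{t-1}(p))$.

Each Taylor remainder has degree at least six and contains a factor $u$. Since $u\prec\gamma$ and $\Psi\prec\delta$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:defect}
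\Theta_t(p,\Psi_{t-1}(p))\prec\gamma\delta^5,\qquad
\mathsf b_t(p,\Psi_{t-1}(p))-F_t(p)\prec\gamma\delta^5 .
\end{equation}
The parts of $\mathsf a_t$ of degrees one and two are $\Delta\zeta_t$ and $\Delta\eta_t$. Expanding $\omega\,\mathsf a_t+\mathsf r[u,u]$ therefore gives the stated forms of $F^{(2)}$ and $F^{(3)}$.

\textbf{Step 2: Attraction to the graph.}
Put $w_t=e_t-\Psi_t(p_t)$, so that $w_t=\Theta_t(p_{t-1},e_{t-1})$. Let $\bar X_t=\gamma\sum_{j\ge0}(1-\gamma)^jX_{t-j}\prec\delta$, and define the matrix $\mathsf N(p,x)$ by $\mathsf N(p,x)w=K_1(p)[w]x$. Fix a small $\iota$. We work on the event where \eqref{eq:defect} and the bounds for $X,\bar X,\Psi,D\Psi$ hold at all times, with a factor $\gamma^{-\iota}$. There, uniformly for $|e|\le\sqrt\delta$,
\[
\partial_e\Theta_t(p,e)=I-\gamma K(p,0)+\gamma\mathsf N(p,X_t)+o(\gamma),\qquad
\mathsf b_t(p,e)=O(\gamma^{1-\iota}).
\]

The term $\gamma\mathsf N$ is as large as the contraction. To remove it, put $\tilde w_t=(I-\mathsf N(p_t,\bar X_t))w_t$. As long as $|w_{t-1}|\le\sqrt\delta/2$, we have $\mathsf N(p_t,\bar X_t)=O(\gamma^{-\iota}\delta)$ and
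\[
\mathsf N(p_t,\bar X_t)-\mathsf N(p_{t-1},\bar X_{t-1})=\gamma\mathsf N(p_{t-1},X_t)+o(\gamma).
\]
The mean value formula for $\Theta_t$ and \eqref{eq:defect} then give
\[
\tilde w_t=\big(I-\gamma K(p_{t-1},0)+o(\gamma)\big)\tilde w_{t-1}+O(\gamma^{1-\iota}\delta^5).
\]
The matrix on the right has norm at most $1-c\gamma$. By induction, $|w_t|\lesssim\gamma^{-\iota}(\delta e^{-c\gamma t}+\delta^5)$, so the restriction on $w$ is never violated. Hence $w_t\prec\delta e^{-c\gamma t}+\delta^5$. Since $\partial_e\mathsf b_t=O(\gamma^{1-\iota})$ in the same region, the lemma follows from \eqref{eq:defect}.
\end{proof}

\subsection{Cancellation of long memory}

For centered variables, the Wick products are $\wick{Y_1}=Y_1$, $\wick{Y_1Y_2}=Y_1Y_2-\E Y_1Y_2$, and
\[
\wick{Y_1Y_2Y_3}=Y_1Y_2Y_3-Y_1\E Y_2Y_3-Y_2\E Y_1Y_3-Y_3\E Y_1Y_2-\E Y_1Y_2Y_3 .
\]
They are symmetric and multilinear. A Wick product of innovations has conditional mean zero given $\F_{t-1}$ if one of its factors has time index $t$.

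\begin{lemma}[Correctors]\label{lem:corrector}
There are $\chi^{(2)}\in\U_2$, $\chi^{(3)}\in\U_3$, and a field $\tilde G=G^{(3)}+O_\prec(\delta\Delta_\gamma)$ such that
\[
\E[G_t^{(2)}+\chi_t^{(2)}\mid\F_{t-1}]=\chi_{t-1}^{(2)},\qquad
\E[\tilde G_t+\chi_t^{(3)}\mid\F_{t-1}]=\chi_{t-1}^{(3)}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The quadratic term.}
Write $\zeta_t=\sum_j\alpha_j\varepsilon_{t-j}$, where
\[
\alpha_j=\gamma K\sum_{i\ge0}(I-\gamma K)^ic_{j-i},\qquad
\Delta\alpha_j=\gamma K(c_j-\alpha_{j-1}).
\]
The weights defining $\alpha_j$ sum to $I$. Hence \eqref{eq:env} and \eqref{eq:highpass} give $|\alpha_{j-1}|\lesssim a_j$ and $|\Delta\alpha_j|\lesssim\dot a_j$.

The matrix $\E[\zeta_{t-1}\Delta\zeta_t^\top]$ is a function of $K$, so it is symmetric. Expanding $\E\Delta(\zeta_t\zeta_t^\top)=0$ and using antisymmetry of $\omega_1$, we obtain
\begin{equation}\label{eq:reversible}
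\E[\zeta_{t-1}\Delta\zeta_t^\top]=-\tfrac12\E[\Delta\zeta_t\Delta\zeta_t^\top]=O(\gamma^2),\qquad
\E\,\omega_1[\zeta_{t-1},\Delta\zeta_t]=0 .
\end{equation}
These identities hold for every symmetric positive definite $K$. In particular, $G^{(2)}$ is a quadratic Wick polynomial in the innovations, with kernel $O(a_i\dot a_j)$.

\textbf{Step 2: Response of the cubic term to a constant shift.}
Replace every $X_s$ by $X_s+x$, where $x\in\R^k$ is fixed. Then $\zeta$ becomes $\zeta+x$, and $u^{(1)}$ is unchanged. Thus $\eta$ becomes $\eta+\zeta'$, where
\[
\Delta\zeta_t'=-\gamma K\zeta_{t-1}'+K_1[x]u_t^{(1)} .
\]
This equation identifies $\zeta'$ as the derivative of $\zeta$ with respect to $K$ in the symmetric direction $K_1[x]$. Differentiating the second identity of \eqref{eq:reversible}, with $\omega_1$ held fixed, gives
\[
\E\big(\omega_1[\zeta_{t-1}',\Delta\zeta_t]+\omega_1[\zeta_{t-1},\Delta\zeta_t']\big)=0 .
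\]
Increments of stationary sequences have mean zero. The shift therefore changes $\E G^{(3)}$ only by
\[
\Lambda x:=2\,\E\,\omega_2[x,\zeta_{t-1},\Delta\zeta_t],
\]
and $\Lambda=O(\gamma^2)$ by \eqref{eq:reversible}. Also $\E G^{(3)}=O(\gamma^{3/2}\delta^3)$ by \eqref{eq:block}. Put
\[
\tilde G_t=G_t^{(3)}-\E G_0^{(3)}-\Lambda\zeta_t .
\]
Since $\gamma^{3/2}\delta^2\le\Delta_\gamma$, we have $\tilde G-G^{(3)}\prec\delta\Delta_\gamma$. By construction, $\tilde G$ has mean zero after every constant shift of the labels.

\textbf{Step 3: Kernels of the cubic term.}
In terms of Wick products,
\begin{equation}\label{eq:wick}
\tilde G_t=\sum_{\mathbf i}\mu_3(\mathbf i)\,\wick{X_{t-i_1}\otimes X_{t-i_2}\otimes X_{t-i_3}}+\sum_i\mu_1(i)X_{t-i}.
\end{equation}
Here $|\mu_3(\mathbf i)|\lesssim\gamma\bar\nu_{i_1}\nu_{i_2}\nu_{i_3}$, because $G^{(3)}\in\D_3$. Contracting two indices and using \eqref{eq:env} and $\Lambda=O(\gamma\delta^2)$ gives $|\mu_1(i)|\lesssim\gamma\delta^2\bar\nu_i$.

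After the shift by $x$, the mean of \eqref{eq:wick} is $(\sum\mu_3)[x,x,x]+(\sum\mu_1)x$. By Step 2, both $\sum\mu_1$ and the symmetrization of $\sum\mu_3$ vanish. Hence \eqref{eq:wick} becomes zero if every $X_{t-i}$ is replaced by the single vector $\sum_j\tilde c_j\varepsilon_{t-j}$. Subtract this zero expression. As a Wick polynomial in the innovations, $\tilde G$ then has the kernels
\[
\kappa_3(\mathbf j)=\sum_{\mathbf i}\mu_3(\mathbf i)\Big(\prod_{l=1}^3c_{j_l-i_l}-\prod_{l=1}^3\tilde c_{j_l}\Big),\qquad
\kappa_1(j)=\sum_i\mu_1(i)(c_{j-i}-\tilde c_j).
\]
Replace the factors one at a time, beginning with $l=1$. By \eqref{eq:env} and \eqref{eq:highpass},
\[
|\kappa_3(\mathbf j)|\lesssim\dot a_{j_1}a_{j_2}a_{j_3}+a_{j_1}\dot a_{j_2}a_{j_3}+a_{j_1}a_{j_2}\dot a_{j_3},\qquad
|\kappa_1(j)|\lesssim\delta^2\dot a_j .
\]

\textbf{Step 4: Summation over the future.}
Define $\chi^{(2)}$ and $\chi^{(3)}$ by replacing each Wick kernel $\kappa(\mathbf j)$ of $G^{(2)}$ and $\tilde G$ with $\sum_{s\ge1}\kappa(\mathbf j+s)$, where $s$ is added to every index. Every term in the kernel bounds contains a factor $\dot a$. By the last inequality of \eqref{eq:env}, summing over $s$ turns this factor into $a$. Expanding the Wick products shows that $\chi^{(m)}\in\U_m$.

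Conditioning on $\F_{t-1}$ deletes the terms in which some $j_l=0$. Shifting the remaining indices by one gives the two identities. All the cancellations hold identically in $p$, so the bounds also hold for the $p$-derivatives.
\end{proof}

\subsection{The limiting coefficients}

\begin{lemma}\label{lem:coeff}
The limits
\begin{align}
b_H&=\lim_{\gamma\downarrow0}\frac1{\gamma\delta^4}\,\E\big[F_0^{(4)}+D\chi_0^{(2)}\,G_0^{(2)}\big],\label{eq:bH}\\
\mathsf D&=\lim_{\gamma\downarrow0}\frac1{\gamma\delta^4}\,\E\big[\chi_0^{(2)}(G_0^{(2)})^\top+G_0^{(2)}(\chi_0^{(2)})^\top\big]\notag
\end{align}
exist uniformly in $p$. They are smooth and compactly supported, and they depend on the noise only through $\beta$ and $\ell$. The matrix $\mathsf D$ is nonnegative definite. On $\M\cap O$, the limits do not depend on the cutoffs, and $\mathsf D$ is given by \eqref{eq:D}.
\end{lemma}

\begin{proof}
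\textbf{Step 1: Existence.}
By Lemma~\ref{lem:moments}, the normalized expectations have bounded $p$-derivatives of every order. It is therefore enough to prove pointwise convergence. The fields at $p$ involve only derivatives of the coefficients at $(p,0,0)$, which gives the claims about supports and cutoffs. By \eqref{eq:block}, fourth cumulants contribute $O(\gamma)$ after normalization, so only pairings remain.

Let $R(i)=\sum_jc_jc_{j+|i|}$. If $\gamma i\to x\ne0$, then
\[
\delta^{-2}R(i)\to\ell^2|x|^{2H-2}\int_0^\infty y^{-\beta}(1+y)^{-\beta}dy,
\]
and $|R(i)|\lesssim(1+|i|)^{2H-2}$. Each pairing in $\E F_0^{(4)}/(\gamma\delta^4)$ is a Riemann sum of two such factors against an exponentially decaying, convergent kernel. It converges by dominated convergence, since $2H-2>-1$.

If $\gamma j\to x>0$, then
\[
\gamma^{-\beta}\alpha_j\to\alpha(x):=\ell K\int_0^xe^{-K(x-y)}y^{-\beta}dy,\qquad
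\gamma^{-1-\beta}\Delta\alpha_j\to\alpha'(x),
\]
and likewise for the $p$-derivatives. The pairings of $\chi^{(2)}$ or $D\chi^{(2)}$ with $G^{(2)}$ are sums over $(s,i,j)$ of terms bounded by
\[
Ca_{i+s}\dot a_{j+s}(a_i\dot a_j+a_j\dot a_i).
\]
After division by $\gamma\delta^4=\gamma^{4\beta-1}$, they are Riemann sums with mesh $\gamma$. The rescaled envelopes are $a(x)=(1+x)^{-\beta}$ and $\dot a(x)=x^{-\beta}/(1+x)$. Integrating first in $s$ bounds the integral of the dominating function by $C\int a^2\int a\dot a<\infty$. Dominated convergence applies again.

\textbf{Step 2: The diffusion matrix.}
By the construction of $\chi^{(2)}$, the expectation defining $\mathsf D$ is $\sum_{s\ne0}\E[G_s^{(2)}(G_0^{(2)})^\top]$. We may add the term $s=0$, which is $O(\gamma^2\delta^2)=o(\gamma\delta^4)$. In the eigenbasis of $K$,
\[
G_t^{(2)}=\sum_{a<b}\omega_1[v_a,v_b]\,(\zeta_{t-1}^a\zeta_t^b-\zeta_{t-1}^b\zeta_t^a).
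\]
The processes $\zeta^a$ are mutually uncorrelated, so pairings between different pairs $(a,b)$ vanish. Let $r_a$ and $f_a$ be the autocovariance and spectral density of $\zeta^a$. The pairings for $(a,b)$ sum to
\begin{align*}
&\sum_s\big(2r_a(s)r_b(s)-r_a(s+1)r_b(s-1)-r_a(s-1)r_b(s+1)\big)\\
&\qquad=\sum_s\big(r_a(s+1)-r_a(s-1)\big)\big(r_b(s+1)-r_b(s-1)\big)
=8\pi\int_{-\pi}^\pi f_a(x)f_b(x)\sin^2x\,dx .
\end{align*}
The first equality uses $r_a(s),r_b(s)\to0$, and the second is Parseval's identity. Here
\[
f_a(x)=\frac{\gamma^2\lambda_a^2\,|\hat c(x)|^2}{2\pi\,|1-(1-\gamma\lambda_a)e^{ix}|^2},\qquad
\hat c(x)=\sum_jc_je^{ijx}.
\]
By Abel summation, the terms of $\hat c(x)$ with $j>L/|x|$ sum to $O(L^{-\beta}|x|^{\beta-1})$. The other terms form a Riemann sum. Hence $|\hat c(x)|\lesssim|x|^{\beta-1}$, and $|\hat c(x)|\sim\ell\,\Gamma(1-\beta)|x|^{\beta-1}$ as $x\to0$. Substitute $x=\gamma y$ and use dominated convergence. After division by $\gamma\delta^4$, the sum of the pairings tends to
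\[
\frac{4\ell^4\Gamma(1-\beta)^4}{\pi}\,\lambda_a^2\lambda_b^2\int_0^\infty\frac{y^{4-4H}\,dy}{(\lambda_a^2+y^2)(\lambda_b^2+y^2)} .
\]
Thus $\mathsf D$ is nonnegative definite. On $\M\cap O$, Lemma~\ref{lem:coord} gives $\omega_1[v_a,v_b]=\B(v_a,v_b)/(2\lambda_a\lambda_b)$, and \eqref{eq:D} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Extend $\calL$ to $\R^d$ by using the coefficients of Lemma~\ref{lem:coeff} and setting $\calL_0\varphi=D\varphi\,\E\,\mathsf r_0[X_0,X_0]$. Since $\E[X_0X_0^\top]=\sigma^2I$, this agrees on $\M\cap O$ with the earlier definition. Fix $\varphi\in C_c^\infty(\R^d)$.

\paragraph{Step 1: A perturbed test function.}
Put $\psi_t=D\varphi\,(\chi_t^{(2)}+\chi_t^{(3)})\prec\delta^2$. By Lemma~\ref{lem:corrector},
\[
m_t=\big(D\varphi\,(G_t^{(2)}+\tilde G_t)+\psi_t-\psi_{t-1}\big)(p_{t-1})
\]
is a martingale difference. Since $\Delta p_t\prec\gamma\delta$, Taylor's formula and Lemma~\ref{lem:reduce} give
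\begin{equation}\label{eq:test}
\Delta\big(\varphi(p_t)+\psi_t(p_t)\big)
=m_t+\big(\gamma^2D\varphi\,\mathsf r_0[X_t,X_t]+Y_t\big)(p_{t-1})
+O_\prec(\delta\Delta_\gamma+\gamma\delta e^{-c\gamma t}),
\end{equation}
where
\[
Y_t=D\varphi\,(F_t^{(4)}+F_t^{(5)})+D\psi_t\,F_t .
\]
The field $Y/\gamma$ is a finite sum of fields covered by Lemma~\ref{lem:moments}, with $m\ge4$. In particular, $Y\prec\gamma\delta^3$ and $DY\prec\gamma\delta^3$. The terms of $Y$ of degree at least five have mean $O(\gamma\delta^5)$. In the terms of degree four, replacing $F^{(2)}$ by $G^{(2)}$ changes the mean by $o(\gamma^2)$. Lemma~\ref{lem:coeff} therefore gives, uniformly in $p$,
\begin{equation}\label{eq:mean}
\E\big[\gamma^2D\varphi\,\mathsf r_0[X_0,X_0]+Y_0\big]
=\gamma^2\calL_0\varphi+\gamma\delta^4\calL_H\varphi+o(\Delta_\gamma)
=\Delta_\gamma\calL\varphi+o(\Delta_\gamma).
\end{equation}

\paragraph{Step 2: Averaging.}
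Divide time into blocks of length $N=\lceil\delta^{-1/4}/\gamma\rceil$. In a block starting at $t_0$, we have $p_t-p_{t_0}\prec\delta^{3/4}$. Inserting this bound into Lemma~\ref{lem:reduce} improves it to
\[
p_t-p_{t_0}=\sum_{s=t_0+1}^tF_s(p_{t_0})+O_\prec(\delta^{3/2}+\delta e^{-c\gamma t_0}).
\]
By Lemma~\ref{lem:moments}, the sum has $L^2$ norm $O(N\gamma\delta^2+\gamma\delta N^H)=O(\delta^{7/4})$. Hence $\|p_t-p_{t_0}\|_2\lesssim\delta^{5/4}$ on every block except the first.

On these blocks, replacing $Y_t(p_{t-1})$ by $Y_t(p_{t_0})$ costs $o(\gamma\delta^4)$ per step in $L^1$. By Lemma~\ref{lem:moments}, replacing the block average of $Y_t(p_{t_0})$ by $(\E Y_0)(p_{t_0})$ costs
\[
O(\gamma\delta^3N^{H-1})=O\big(\gamma\delta^4(\gamma N)^{H-1}\big)=o(\gamma\delta^4).
\]
The term containing $\mathsf r_0$ is treated in the same way, with error $o(\gamma^2)$ per step, by the ergodic theorem for $X_tX_t^\top$. The first block and any incomplete block contribute $O_\prec(N\gamma\delta^3+N\gamma^2)$, uniformly in their position, and this tends to zero.

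Now sum \eqref{eq:test} and use \eqref{eq:mean}. For fixed $S$, uniformly in the starting time $t_1$,
\begin{equation}\label{eq:martingale}
\E\max_{t_1\le t\le t_1+S/\Delta_\gamma}
\Big|\varphi(p_t)-\varphi(p_{t_1})-\sum_{s=t_1+1}^t\big(\Delta_\gamma\calL\varphi(p_{s-1})+m_s\big)\Big|\to0 .
\end{equation}

\paragraph{Step 3: Convergence and removal of the cutoffs.}
We use the following criterion \citep[Sections~3.9 and~4.8]{ek}. Suppose the martingale problem for $(\calL,C_c^\infty)$ is well posed, and that processes $x^\gamma$ have a fixed initial point and satisfy compact containment. Suppose that for each $\varphi\in C_c^\infty$, the process $\varphi(x^\gamma(s))-\int_0^s\calL\varphi(x^\gamma(r))\,dr$ differs from a martingale by a term whose supremum on bounded intervals tends to zero in $L^1$. Then $x^\gamma$ converges weakly to the solution of the martingale problem.

Our martingale problem is well posed, because the coefficients are smooth and compactly supported and $\mathsf D$ has a Lipschitz square root. Compact containment holds, because $p_t$ has uniformly small jumps and does not move outside a fixed ball. By \eqref{eq:martingale}, $p_{\lfloor\cdot/\Delta_\gamma\rfloor}$ converges to the diffusion generated by $\calL$.

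With probability tending to one, $e_t$ and $u_t$ are uniformly small. The modified system then coincides with SGD, and $p_t\in\M$, until $p_t$ leaves $O$. Since $\M\cap\overline O$ is compact, the limit stays in $\M$ until it leaves $O$. As $\theta_0$ and $O$ are arbitrary, $\calL$ generates a diffusion on $\M$. If it does not explode, we can choose $O$ so that its probability of exit before time $S$ is arbitrarily small. This proves (i).

For (ii), take $O\supset\M$. The first claim follows from $e_t\prec\delta$. Divide $[0,n]$ into windows of length $\lfloor1/\Delta_\gamma\rfloor$, whose number tends to infinity. Let $B_j$ be the increment of $\varphi(p_t)-\Delta_\gamma\sum_{s\le t}\calL\varphi(p_{s-1})$ over window $j$. The $B_j$ are uniformly bounded. By \eqref{eq:martingale}, their conditional means at the start of each window tend to zero in $L^1$, uniformly in $j$. Orthogonality of martingale differences shows that their average tends to zero in $L^1$. The increments of $\varphi$ telescope, and (ii) follows.\qed

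\subsection{Proof of Corollary~\ref{cor:spread}}

By \eqref{eq:D} and the spanning condition, $\calL_H$ is elliptic on the compact connected manifold $\M$. By elliptic regularity and the strong maximum principle, exactly one probability measure $\mu$ satisfies $\int\calL_H\varphi\,d\mu=0$ for all smooth $\varphi$, and it has a smooth positive density. The empirical measures of $(p_t)$ take values in a compact space. By Theorem~\ref{thm:main}(ii), every distributional limit point satisfies these equations almost surely, and so equals $\mu$. The empirical measures of $(\theta_t)$ have the same limit, since $\max_{t\le n}|\theta_t-p_t|\pto0$. The choice $n=\lfloor\gamma^{-2}\rfloor$ is allowed because $n\Delta_\gamma\sim\gamma^{3-4H}\to\infty$.\qed

\end{document}
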